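# Gradient Descent Can Be Exponentially Faster than Extragradient on Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

On monotone games, extragradient (EG) is regarded as a strict improvement on the gradient method (GD). Its worst-case rate is better, and spectral analysis shows that its local rate is never worse by more than a constant factor. We ask whether this dominance holds globally on every monotone game, and show that it does not. We construct smooth strongly convex-concave problems with condition number $\kappa$ on which GD, with any constant step size in $[1/(4L),1/L]$, reaches accuracy $\epsilon$ from every initialization in $O(\log(\kappa/\epsilon))$ iterations. On the same problems, EG, its multi-step versions and the optimistic method need $\Omega(\kappa\log(1/\epsilon))$ iterations or diverge, whatever their constant step size. We also determine how large the gap can be. If GD always halves the distance to the equilibrium within $T$ steps, then EG does so within $O(T)$ steps on affine games, within $O(T^2)$ steps if GD has bounded overshoot, and within $e^{O(T)}$ steps in general. All three orders are attained, the second up to logarithmic factors.

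## 1 Introduction

Simultaneous gradient steps are the simplest way to look for an equilibrium of a differentiable game, and their weaknesses are well documented. They diverge on bilinear games. On strongly monotone games with condition number $\kappa$, they need order $\kappa^2\log(1/\epsilon)$ iterations in the worst case. Extragradient (EG) and the optimistic gradient method (OG) repair the first defect and reduce the second to $\kappa\log(1/\epsilon)$.

Azizian et al. (2020) went beyond worst-case comparisons. They proved a lower bound for the gradient method (GD) that is valid for each individual game, and an upper bound for EG in terms of the same eigenvalues. These bounds show that EG may be much faster than GD. They also imply that, near the equilibrium, GD is never much faster than EG. Their guarantee for EG has a global counterpart, but their lower bound for GD does not. This leaves a simple question:

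*Is there a monotone game on which plain GD, from every starting point, converges much faster than EG?*

The answer is yes, and we quantify it. Our contributions are the following.

- In §4 we prove a global comparison between the two methods that holds on every monotone game. The factor that GD can gain is bounded by the sum of its squared step lengths. This gives the three upper bounds of Table 1.
- In §5 we construct a two-player zero-sum game on which GD is exponentially faster than EG, multi-step EG and OG. The linear rate of GD on this game does not depend on $\kappa$, and the size of the gap is optimal.
- In §6 we show that a nearly quadratic gap remains possible when the distance from GD to the equilibrium never exceeds twice its initial value.

| Setting | Upper bound on $T_{\rm EG}$ | Attained |
|---|---|---|
| Affine games, convex minimization | $O(T)$ | $\Omega(T)$, by $v(\omega)=\mu\omega$ |
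| GD has overshoot at most $2$ | $64\,T^2$ | $\Omega(T^2/\log^{10}T)$, Thm. 3 |
| All monotone games | $15\,T\,(17/16)^T$ | $e^{\Omega(T)}$, Thm. 2 |

*Table 1. How slow EG can be on a game where GD has half-life $T$. Both methods use the step size $1/(4L)$. Half-life and overshoot are defined in §3.2.*

## 2 Related Work

**Extragradient and optimism** are due to Korpelevich (1976) and Popov (1980). Linear rates were proved by Tseng (1995), Gidel et al. (2019a), Mokhtari et al. (2020) and Azizian et al. (2020). The worst-case order $\kappa^2$ for constant-step GD is tight; see Lee et al. (2024). These results compare worst cases over a class, so they do not say which method is faster on a given game.

**Game-by-game comparisons** have so far relied on linearization at the equilibrium (Gidel et al., 2019b; Azizian et al., 2020; Wang and Chizat, 2023). Our comparison is global. It couples two trajectories through monotonicity, in the spirit of Kobayashi (1975), and treats EG as an inexact proximal step, as in Solodov and Svaiter (1999) and Nemirovski (2004).

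**Faster variants of GD** are known. Alternating the players improves the local rate (Zhang et al., 2022). With time-varying, asymmetric and sometimes negative step sizes, GD matches the worst-case rate of EG (Shugart and Altschuler, 2025). For logistic regression, steps far above $1/L$ cause oscillations that speed up convergence (Wu et al., 2024). We leave GD unchanged and use a constant step size of at most $1/L$. We know of no earlier monotone game on which this method beats EG by more than a constant factor from every initialization.

**Transient growth** of explicit schemes applied to non-normal matrices is classical (Reddy and Trefethen, 1992; Trefethen and Embree, 2005). So is the amplification of small inputs by convectively unstable systems (Deissler, 1985). Our linear building block is of this type. The new ingredient is a nonlinear feedback, compatible with convexity-concavity, that turns this growth into progress.

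Notation is collected in §A and the proofs are in §B–§E.

## 3 Background and motivation

### 3.1 Monotone games

A differentiable game is described by its vector field $v:\mathbb R^d\to\mathbb R^d$, which stacks the gradients of the players' losses with respect to their own variables. For a saddle-point problem $\min_{\omega^1}\max_{\omega^2}f$, this field is $v=(\nabla_{\omega^1}f,-\nabla_{\omega^2}f)$.

We always assume that $v$ is $L$-Lipschitz and that, for some $\mu\ge0$,
$$\langle v(\omega)-v(\omega'),\omega-\omega'\rangle\ge\mu\|\omega-\omega'\|^2\qquad\forall\omega,\omega'.$$
When $\mu>0$, the game is *strongly monotone* and $\kappa=L/\mu$. We also assume that $v$ has a unique zero $\omega^*$, which is then the Nash equilibrium.

### 3.2 Methods and measures of convergence

Let $\varphi_\omega(z)=\omega-\eta v(z)$. We consider the methods
$$
\begin{aligned}
\omega_{t+1}&=\omega_t-\eta v(\omega_t), &&\text{(GD)}\\
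\omega_{t+1}&=\varphi_{\omega_t}^k(\omega_t),\quad k\ge2, &&\text{($k$-EG)}\\
\omega_{t+1}&=\omega_t-2\eta v(\omega_t)+\eta v(\omega_{t-1}),\quad\omega_{-1}=\omega_0, &&\text{(OG)}\\
\omega_{t+1}&=\omega_t-\eta v(\omega_{t+1}). &&\text{(PP)}
\end{aligned}
$$
EG is the case $k=2$, and PP is the proximal point method.

**Definition 1.** Let $\tau(\omega_0)$ be the first $t$ such that $\|\omega_t-\omega^*\|\le\frac12\|\omega_0-\omega^*\|$. The *half-life* of a method on a game is $\sup_{\omega_0}\tau(\omega_0)$. We write $T_{\rm GD}$ and $T_{\rm EG}$ for the half-lives of GD and EG. The *overshoot* and the *quadratic variation* of GD are
$$K=\sup_{\omega_0\ne\omega^*}\ \sup_{t\ge0}\frac{\|\omega_t-\omega^*\|}{\|\omega_0-\omega^*\|},\qquad Q=\sup_{\omega_0\ne\omega^*}\sum_{t<\tau(\omega_0)}\frac{\|\omega_{t+1}-\omega_t\|^2}{\|\omega_0-\omega^*\|^2}.$$

Because of the supremum over $\omega_0$, a lucky initialization cannot make a half-life small.

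### 3.3 What the spectrum predicts

Let $v$ be continuously differentiable and strongly monotone, and let $\lambda$ range over the eigenvalues of $\nabla v(\omega^*)$. Azizian et al. (2020, Thms. 3 and 4) bound the spectral radii of the linearized iterations as follows:
$$1-\rho_{\rm GD}^2\le4\min\Re(1/\lambda)\,\min\Re\lambda,\qquad 1-\rho_{\rm EG}^2\ge\frac{\min\Re\lambda}{4\max|\lambda|}.$$
The first bound holds for every step size, and the second for $\eta=1/(4\max|\lambda|)$. Since $\min\Re(1/\lambda)\le1/\max|\lambda|$, we get
$$1-\rho_{\rm GD}^2\le16\,(1-\rho_{\rm EG}^2).\tag{1}$$
This suggests that $T_{\rm EG}=O(T_{\rm GD})$ on every game.

## 4 A global comparison of GD and EG

The prediction is correct up to one additional factor.

**Theorem 1.** *Run GD and EG with the same step size $\eta\le1/(4L)$ on a monotone game, and suppose that $T=T_{\rm GD}$ is finite. Then*
$$T_{\rm EG}\le15\,T\,(1+Q).\tag{2}$$
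*Moreover:*

*(i) $T_{\rm EG}\le18\,T$ if $v$ is the gradient of a convex function, and $T_{\rm EG}\le556\,T$ if $v$ is affine.*

*(ii) $T_{\rm EG}\le16\,K^2T^2$.*

*(iii) $T_{\rm EG}\le15\,T\,(17/16)^T$.*

None of these bounds depends on the dimension, on $\mu$, or on the conditioning of the eigenvectors.

**Interpretation.** At each step, GD adds the squared length of that step to its squared distance from $\omega^*$. This term is the reason it diverges on bilinear games, and $Q$ is its accumulated size. By (2), GD can beat EG only when this error is large. By (i), the game must also be nonlinear.

## 5 An exponential separation

We now show that the error of GD can be put to use.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For all sufficiently large $\kappa=L/\mu$ and all $\varepsilon\ge0$, there is a $\mu$-strongly convex-concave function $f$ of $O(\kappa\log^2\kappa)$ variables, with $L$-Lipschitz gradient and saddle point $0$, which is $C^\infty$ if $\varepsilon>0$, such that:*

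*(i) For every $\eta\in[1/(4L),1/L]$ and every $\omega_0$, the iterates of GD satisfy*
$$\|\omega_t\|\le\kappa^Ce^{-ct}\|\omega_0\|\qquad\forall t\ge0.$$

*(ii) For every $\eta\in(0,2/L]$ and every $\omega_0$ whose first coordinate $x_0$ is non-zero, the iterates of $k$-EG for any $k\ge2$, of OG and of PP satisfy*
$$\|\omega_t\|\ge\frac{|x_0|}{2}\exp\Big(-C\mu\eta t-\frac{C\|\omega_0\|}{\kappa|x_0|}\Big)$$
*as long as the right-hand side is at least $\varepsilon$. For every $\eta>2/L$, $k$-EG and OG diverge from almost every $\omega_0$.*

For $\varepsilon=0$, GD thus converges at a rate independent of $\kappa$, while EG has rate at best $1-O(1/\kappa)$ from almost every starting point. For every $\varepsilon$, with $\eta=1/(4L)$,
$$T_{\rm GD}=O(\log\kappa),\qquad T_{\rm EG}=\Omega(\kappa).$$
Letting $\eta\to0$ in (ii) shows that the flow $\dot\omega=-v(\omega)$ is slow as well. The speed of GD is entirely an effect of discretization.

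The construction starts from a linear game.

**Example 1 (Amplifier).** Let $S$ be the nilpotent shift on $\mathbb C^{m+1}$, let $\sigma>0$ be a small constant, and set
$$A=\tfrac14\big((1+\mathrm i)I-(1-\sigma)S\big).\tag{3}$$

This field is strongly monotone, with a condition number independent of $m$, and EG contracts on it at every step. GD also converges on it. Before doing so, however, GD turns a unit impulse in the first coordinate into an oscillation of size $e^{\Omega(m)}$ in the last one.

**Mechanism.** We take $m$ of order $\log\kappa$ and couple many amplifiers, very weakly, to a scalar $x$ with curvature of order $\mu$. As $x$ drifts towards $0$, it crosses closely spaced thresholds. Each crossing sends a tiny impulse into an amplifier. A second coupling pushes $x$ towards $0$ whenever some amplifier has a large output.

Under EG the impulses die out and $x$ keeps drifting. Under GD they grow until $x$ contracts at a constant rate. The asymptotic stability of the amplifiers is what makes this work from every starting point: they forget their initial state, so no choice of $\omega_0$ can cancel the impulses for long.

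**Optimality.** Three features of Theorem 2 cannot be improved.

- By Theorem 1(iii), $T_{\rm EG}=\Omega(\kappa)$ forces $T_{\rm GD}=\Omega(\log\kappa)$.
- By Theorem 1(ii), such a gap forces $K=\Omega(\sqrt\kappa/\log\kappa)$. A polynomial prefactor in (i) is therefore necessary.
- If $v$ is continuously differentiable, then (i) and (1) give a tuned EG a local rate independent of $\kappa$. A smooth example therefore needs a cutoff $\varepsilon>0$. Our constants and dimension do not depend on it.

## 6 A quadratic separation with bounded overshoot

In Theorem 2, GD may travel far from the equilibrium before converging. Forbidding this reduces the gap but does not remove it.

**Theorem 3.** *For arbitrarily large $\kappa=L/\mu$, there is a $\mu$-strongly monotone and $L$-Lipschitz field in dimension $O(\kappa\log^2\kappa)$ such that, for $\eta=1/(4L)$,*
$$K\le2,\qquad T_{\rm GD}\le C\sqrt\kappa\,\log^5\kappa,\qquad T_{\rm EG}\ge c\,\kappa,$$
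*where $c,C>0$ are absolute constants.*

The exponent of $T$ in Theorem 1(ii) is therefore optimal. Here the amplifiers are confined by a penalty on the distance to a convex set. Their oscillations press against the boundary of this set, which is tilted so that the reaction moves $x$ towards $0$.

This field is only Lipschitz, and we do not claim that it comes from a zero-sum game. Like any continuous field, it is the field of a game with one player per coordinate and losses $l_i=\int_0^{\omega^i}v_i$.

## 7 Conclusion

The game-by-game dominance of EG over GD holds locally, and it holds globally for affine games and convex minimization. For nonlinear monotone games it fails. The largest possible gap is exponential, already for smooth zero-sum games, and it is quadratic up to logarithms when the overshoot is bounded.

Our examples are purpose-built and their constants are very large, so they are not a practical recommendation of GD. It remains open whether such gaps occur in fixed dimension, and what the exact trade-off is for intermediate values of the overshoot.

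---

## A Notation

Norms are Euclidean or operator norms. We view $\mathbb C^{m+1}$, with basis $e_0,\dots,e_m$, as a real Euclidean space with $\langle y,y'\rangle=\Re\sum_k\bar y_ky'_k$. The shift satisfies $Se_k=e_{k+1}$ for $k<m$ and $Se_m=0$. We write $[x]_a^b$ for the projection of $x$ onto $[a,b]$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\omega^*=0$.

## B Comparison results of §4

If $w^+=w-\eta g$, then expanding the squares gives, for any $z$,
$$\|w^+\|^2=\|w\|^2-2\eta\langle g,z\rangle+\|z-w^+\|^2-\|z-w\|^2.\tag{4}$$

**Lemma 1.** *If $v$ is monotone, $a^+=a-\eta v(\hat a)$ and $b^+=b-\eta v(\hat b)$, then*
$$\|a^+-b^+\|^2\le\|a-b\|^2+\|(\hat a-a^+)-(\hat b-b^+)\|^2.$$

*Proof.* Apply (4) with $w=a-b$, $z=\hat a-\hat b$ and $g=v(\hat a)-v(\hat b)$. ∎

*Proof of Theorem 1.* Let $u_t$ be the iterates of EG, let $z_t=u_t-\eta v(u_t)$, and set $\Delta_t=\|z_t-u_{t+1}\|$. Then $\Delta_t\le\frac14\|z_t-u_t\|$, so (4) gives
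$$\|u_{t+1}\|^2\le\|u_t\|^2-15\Delta_t^2.\tag{5}$$

Measure lengths in units of $\|u_0\|$. Start GD from the shrunken point $\omega_0=\theta u_0$, where $\theta=1/(2+4Q)$. Let $\tau=\tau(\omega_0)\le T$ and $D=1-\|u_\tau\|^2$. Summing Lemma 1 over $t<\tau$ and using (5), we get
$$\|\omega_\tau-u_\tau\|^2\le(1-\theta)^2+2\sum_{t<\tau}\big(\|\omega_{t+1}-\omega_t\|^2+\Delta_t^2\big)\le(1-\theta)^2+2Q\theta^2+\tfrac2{15}D.$$
Since $\|\omega_\tau\|\le\theta/2$ and $\|u_\tau\|\le1$, the left-hand side is at least $1-D-\theta$. Hence
$$\tfrac{17}{15}D\ge\theta-(1+2Q)\theta^2=\frac1{4(1+2Q)}.$$
As $\|u_t\|$ is non-increasing, this yields
$$\|u_T\|^2\le\Big(1-\frac1{10(1+Q)}\Big)\|u_0\|^2.\tag{6}$$
Applying (6) $\lceil14(1+Q)\rceil$ times halves the norm, which proves (2).

*Part (ii).* We have $\|\omega_{t+1}-\omega_t\|\le\frac14\|\omega_t\|$, so $Q\le TK^2/16$.

*Part (iii).* Identity (4) with $z=\omega_t$ gives $\|\omega_{t+1}\|^2\le\frac{17}{16}\|\omega_t\|^2$. Hence $Q\le\frac1{16}\sum_{t<T}(17/16)^t=(17/16)^T-1$.

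*Part (i), convex case.* Co-coercivity gives $2\eta\langle v(\omega),\omega\rangle\ge8\eta^2\|v(\omega)\|^2$. By (4), $\|\omega_{t+1}\|^2\le\|\omega_t\|^2-7\|\omega_{t+1}-\omega_t\|^2$, so $Q\le1/7$.

*Part (i), affine case.* Write $v(\omega)=B\omega$. The iteration matrices $M=I-\eta B$, $P=(I+\eta B)^{-1}$ and $E=I-\eta B+\eta^2B^2$ commute. Monotonicity gives $\|MP\|\le1$ and $\|\eta BPu\|^2\le\|u\|^2-\|Pu\|^2$.

Fix a unit vector $u$ and let $u_0=P^Tu$, where the exponent is a power. Then
$$\sum_{t<T}\|\eta BM^tu_0\|^2=\sum_{t<T}\|(MP)^t\,\eta BP^{T-t}u\|^2\le1-\|u_0\|^2.$$
The proof of (6) only uses the quadratic variation of GD started from a multiple of $u_0$. If $\|u_0\|^2\ge\frac12$, it therefore applies with $Q=1$ and gives $\|E^Tu_0\|^2\le0.95$. If $\|u_0\|^2<\frac12$, this bound is immediate. In both cases $\|P^TE^Tu\|\le0.975$.

Let $D=1-\|E^{2T}u\|^2$. Apply Lemma 1 to PP and EG started from $E^Tu$. With (5), this gives $\|P^TE^Tu-E^{2T}u\|^2\le D/15$. Thus
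$$1-D\le\|E^{2T}u\|\le0.975+\sqrt{D/15},$$
which forces $D\ge1/200$. Hence $T_{\rm EG}\le2T\lceil200\log4\rceil=556\,T$. ∎

## C The amplifier

From now on we rescale so that $L=8$. Then $\kappa=8/\mu$, and we assume that $\mu$ is sufficiently small. The step size of GD is $\eta\in[1/32,1/8]$. We fix $\sigma=2^{-9}$ and set $h=\eta/4\ge4\sigma$. The matrix (3) satisfies
$$\|A\|\le\tfrac58,\qquad\langle Ay,y\rangle\ge\tfrac\sigma4\|y\|^2.$$
Let
$$M=I-\eta A=\zeta I+(1-\sigma)hS,\qquad\zeta=1-h-\mathrm ih.$$
Squaring shows that $1-h+h^2/2\le|\zeta|\le1-h/2$. The last coordinate of $M^te_0$ is
$$g_t=\binom tm\zeta^{t-m}\big((1-\sigma)h\big)^m,$$
which vanishes for $t<m$.

**Lemma 2.** *For all sufficiently large $m$ and all $\eta\in[1/32,1/8]$:*

*(a) $\|M^t\|\le4^me^{-\sigma t}$. The same bound holds for any product of $t$ matrices $M-h\lambda_iI$ with $\lambda_i\in[0,1]$.*

*(b) There is an integer $\ell\le2m/\sigma$ such that $|g_\ell|\ge e^{\sigma^2m/8}$, and $|g_ig_j|\le1$ whenever $i+j\le\ell$.*

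Part (b) says that, at time $\ell$, a signal crossing the amplifier once is already large, while a signal crossing it twice is not.

*Proof.* (a) We have $S^{m+1}=0$ and $|\zeta-h\lambda_i|\le|\zeta|$. The norm is therefore at most
$$\sum_{k\le m}\binom tk|\zeta|^{t-k}h^k\le4^m(|\zeta|+h/4)^t\le4^m(1-\sigma)^t.$$

(b) The negative binomial series gives
$$\sum_t|g_t|=\frac{((1-\sigma)h)^m}{(1-|\zeta|)^{m+1}}\ge\Big(\frac{1-\sigma}{1-h/2}\Big)^m\ge(1+\sigma)^m.$$
By (a), the terms with $t>2m/\sigma$ sum to at most $1$. So $|g_t|$ is maximal at some $t^*\le2m/\sigma$, and $|g_{t^*}|\ge e^{\sigma m/2}$.

For $t\ge m$, the ratio $|g_{t+1}/g_t|=|\zeta|(t+1)/(t+1-m)$ decreases. Thus $\log|g_t|$ is concave there, and non-decreasing up to $t^*$. Since $|g_m|<1$, there is a last index $n\in[m,t^*)$ with $|g_n|\le1$. Set $\ell=\min(2n,t^*)$.

If $i,j\ge m$ and $i+j\le\ell$, concavity gives
$$|g_ig_j|\le|g_{\lfloor(i+j)/2\rfloor}\,g_{\lceil(i+j)/2\rceil}|\le1.$$
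If $\ell=t^*$, the lower bound on $|g_\ell|$ is clear. Otherwise, concavity between $n+1$ and $t^*$ gives
$$\log|g_{2n}|\ge\frac{n-1}{t^*}\log|g_{t^*}|\ge\frac{\sigma^2m}8.\qquad∎$$

In both constructions we take
$$m=\lceil88\,\sigma^{-2}\log(1/\mu)\rceil,\qquad W=\lceil30m/\sigma\rceil.$$
In particular, $|g_\ell|\ge\mu^{-11}$.

## D Exponential separation of §5

### D.1 The game

Assume first that $\varepsilon>0$. Set
$$s=\frac\sigma{40},\qquad\beta=\mu^5,\qquad\delta=\frac\mu{64},\qquad J=\Big\lceil\frac{3\log(1/\mu)}\delta\Big\rceil,\qquad b_n=e^{n\delta}\quad(n\in\mathbb Z).$$
Choose two $C^\infty$ functions on $\mathbb R$:

- a fixed, compactly supported $\chi$ with $\chi(u)=u$ on $[-1,1]$;
- an even $q$ with values in $[0,1]$, equal to $1$ for $\mu\le|u|\le1$ and to $0$ for $|u|\le\mu/2$ or $|u|\ge e^\delta$, with $|q'|\le C/\mu$ and $|q''|\le C/\mu^2$.

The variables are $x\in\mathbb R$ and, for each *channel* $j\in\mathbb Z/J\mathbb Z$, two vectors $y^j,p^j\in\mathbb C^{m+1}$. Define
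$$f_0=\mu x^2+\sum_j\langle p^j,Ay^j\rangle-\Psi+s\,\Phi(x,r),$$
where
$$\Psi=\beta\sum_{n:\ b_n\ge\mu\varepsilon}b_n^2\;q\Big(\frac x{b_n}\Big)\,\chi\Big(\frac{\langle p^{\,n\bmod J},Ae_0\rangle}{b_n}\Big),$$
$$\Phi(x,r)=r\sqrt{r^2+x^2}-r^2,\qquad r=\Big(\mu^2\varepsilon^2+\beta^2x^2+\beta^2\sum_j|y^j_m|^2\Big)^{1/2}.$$
The sum defining $\Psi$ is locally finite and $r>0$, so $f_0$ is $C^\infty$. It does not depend on $\eta$.

The minimizing player controls $x$ and $(y+p)/\sqrt2$. The maximizing player controls $(y-p)/\sqrt2$. This change of variables is orthogonal, and in the coordinates $\omega=(x,y,p)$ the vector field is $v=(\partial_xf_0,\nabla_pf_0,\nabla_yf_0)$.

The function of Theorem 2 is $f=f_0+4\xi^2$, where $\xi$ is one more scalar belonging to the minimizing player. It has $O(Jm)=O(\kappa\log^2\kappa)$ variables. The coordinate $\xi$ is decoupled, and we ignore it until §D.4.

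**Lemma 3.** *The field $v$ is $1$-Lipschitz and $\mu$-strongly monotone, with $v(0)=0$ and*
$$\langle v(\omega),\omega\rangle\ge\tfrac\sigma5\big(\|\omega\|^2-x^2\big).\tag{7}$$
*Its components have the form*
$$v_x=a\,x,\qquad v_{y^j}=A(y^j-u^je_0),\qquad v_{p^j}=A^*p^j+\lambda\,y^j_me_m,$$
*where $a$, $u^j$ and $\lambda$ are real functions of $\omega$ satisfying*
$$\mu\le a-\frac{s\,r}{\sqrt{r^2+x^2}}\le3\mu,\qquad\sum_j|u^j|\le|x|,\qquad0\le\lambda\le\beta.\tag{8}$$

*Proof.* The $n$-th term of $\Psi$ is supported where $e^{-\delta}|x|\le b_n\le2|x|/\mu$. Since $b_{n+J}\ge\mu^{-3}b_n$, at most one term per channel is active at any point. Consequently,
$$\|\nabla^2\Psi\|\le CJ\beta\mu^{-2}=o(\mu),\qquad|\partial_x\Psi|\le CJ\beta\mu^{-2}|x|=o(\mu)|x|.$$
Also $\nabla_{p^j}\Psi=u^jAe_0$, where
$$u^j=\beta\sum_{n\equiv j,\ b_n\ge\mu\varepsilon}b_n\,q(x/b_n)\,\chi'\big(\langle p^j,Ae_0\rangle/b_n\big).\tag{9}$$
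Hence $\sum_j|u^j|\le CJ\beta|x|/\mu\le|x|$.

The function $\Phi$ is homogeneous of degree two and smooth away from the origin, so its second derivatives are bounded. We compute
$$\Phi_x=\frac{rx}{\sqrt{r^2+x^2}},\qquad\Phi_{xx}=\frac{r^3}{(r^2+x^2)^{3/2}}\in[0,1],\qquad\Phi_r=\frac{(\sqrt{r^2+x^2}-r)^2}{\sqrt{r^2+x^2}}\in[0,|x|].$$
Moreover, $\|\nabla r\|\le\beta$, $\|\nabla^2r\|\le\beta^2/r$ and $r\ge\beta|x|$. Set $\lambda=s\beta^2\Phi_r/r\in[0,\beta]$. Then $v_x=2\mu x-\partial_x\Psi+s\Phi_x+\lambda x$, and the stated form of $v$ and the bounds (8) follow.

By the chain rule and these estimates,
$$\nabla v=\operatorname{diag}\big(2\mu+s\Phi_{xx},\,A,\dots,A,\,A^*,\dots,A^*\big)+E,\qquad\|E\|\le\mu.$$
This gives the Lipschitz and monotonicity constants. Integrating from $0$ to $\omega$ gives (7). ∎

Strong monotonicity implies that $f_0$ is $\mu$-strongly convex-concave.

### D.2 GD is fast

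Let $R=\|\omega_0\|>0$ and $\theta=e^{-\sigma/2}$. By Lemma 3, the iterates of GD satisfy
$$\theta|x_t|\le|x_{t+1}|\le e^{-2\delta}|x_t|,\tag{10}$$
$$y^j_{t+1}=My^j_t+u^j_t(I-M)e_0,\qquad p^j_{t+1}=M^*p^j_t-\eta\lambda_t\,y^j_{t,m}e_m.\tag{11}$$
We first show that it suffices to control $x$.

**Lemma 4.** *Let $\varrho\in[\theta,1]$ and $B\ge R$. If $|x_i|\le B\varrho^i$ for all $i\le t$, then $\|\omega_t\|\le C\,16^mB\varrho^t$.*

*Proof.* By (8), (11) and Lemma 2(a), for $i\le t$,
$$\|y_i\|\le4^m\Big(e^{-\sigma i}R+\sum_{k<i}e^{-\sigma(i-1-k)}B\varrho^k\Big)\le C\,4^mB\varrho^i.$$
The forcing term of $p$ has norm at most $\|y_i\|$. The same computation therefore bounds $\|p_t\|$. ∎

The next lemma is the main step: if $x$ stays within a factor $1/\mu$ over a time window, then it is pushed at the end of that window.

**Lemma 5.** *Suppose that $t\ge W$, $|x_t|\ge R\theta^t$ and $|x_{t+\ell}|\ge\mu|x_{t-W}|$. Then $r_{t+\ell}\ge|x_{t+\ell}|$.*

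*Proof.* Since $r\ge\mu\varepsilon$, we may assume that $|x_{t+\ell}|>\mu\varepsilon$.

*Choice of a channel.* By (10), some $b=b_n$ satisfies $|x_t|\le b\le e^{-\delta}|x_{t-1}|$. In particular, $b\ge\mu\varepsilon$. We work in the channel $n\bmod J$ and drop its index. Write $P_i=\langle p_i,Ae_0\rangle$.

For $t-W\le i\le t+\ell$, the hypothesis gives $\mu b\le|x_i|\le b/\mu$. Only the term of index $n$ can therefore contribute to (9), and
$$u_i=0\quad(t-W\le i<t),\qquad u_i=\beta b\,\chi'(P_i/b)\quad(t\le i\le t+\ell).$$

*The channel is almost at rest at time $t$.* By (10), $|x_i|\le\theta^{i-t}b$ for $i\le t$. Also $R\le\theta^{-t}b$. Lemma 4 gives $\|\omega_{t-W}\|\le C\,16^m\theta^{-W}b$. The channel then receives no input for $W$ steps, so (11) and Lemma 2(a) yield
$$\|y_t\|+\|p_t\|\le CW\,16^me^{-\sigma W}\|\omega_{t-W}\|\le CW\,256^me^{-15m}\,b\le16^{-m}\beta b.$$

*The input stays on.* We show by induction that $u_{t+k}=\beta b$ for $0\le k\le\ell$. Suppose that $u_{t+i}=\beta b$ for $0\le i<k$. Then $y_{t+i}=M^iy_t+\beta b(I-M^i)e_0$ for $i\le k$, so
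$$|y_{t+i,m}+\beta b\,g_i|\le4^{-m}\beta b.\tag{12}$$
Using (11) and $\eta A=I-M$, we obtain
$$P_{t+k}=\langle p_t,M^kAe_0\rangle-\sum_{i<k}\lambda_{t+i}\big\langle y_{t+i,m}e_m,\;M^{k-1-i}(I-M)e_0\big\rangle.$$
By (12) and both parts of Lemma 2,
$$|P_{t+k}|\le\beta b+\beta b\sum_{i<k}\big(|g_i|+4^{-m}\big)\big(|g_{k-1-i}|+|g_{k-i}|\big)\le(1+4\ell)\beta b\le b.$$
Hence $\chi'(P_{t+k}/b)=1$, which closes the induction.

*The output is large.* By (12) with $i=\ell$,
$$r_{t+\ell}\ge\beta|y_{t+\ell,m}|\ge\mu^{10}(\mu^{-11}-1)\,b\ge b\ge|x_{t+\ell}|.\qquad∎$$

*Proof of Theorem 2(i).* Let $N=\lceil64\,s^{-1}\log(1/\mu)\rceil$ and $N'=W+\ell+N$. Let $t_0\le\infty$ be the first time at which $|x_t|\ge R\theta^t$. By (10), this inequality persists for all $t\ge t_0$. We claim that
$$|x_{\tau+N'}|\le\mu|x_\tau|\qquad\text{for all }\tau\ge t_0.$$

If this failed, Lemma 5 would apply to every $t\in[\tau+W,\tau+W+N)$. By (8), each of the $N$ steps taken at the times $t+\ell$ would multiply $|x|$ by at most $1-\eta s/\sqrt2\le e^{-s/64}$. Together these steps would multiply it by at most $\mu$, a contradiction.

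Before $t_0$ we have $|x_t|\le R\theta^t$. If $t_0$ is finite, we also have $|x_{t_0}|\le R\theta^{t_0-1}$. It follows that, for all $t$,
$$|x_t|\le\frac{2R}\mu\,e^{-c't},\qquad c'=\min\Big(\frac\sigma2,\frac{\log(1/\mu)}{N'}\Big).$$
Since $N'=O(\log(1/\mu))$, the rate $c'$ is bounded below by an absolute constant. Lemma 4 concludes the proof, because $C\,16^m/\mu\le\kappa^C$. ∎

### D.3 The other methods are slow

Let $\eta\le2/L=1/4$. Each of the three methods can be written as $w_{t+1}=w_t-\eta v(z_t)$:

- for $k$-EG, take $w_t=\omega_t$ and $z_t=\varphi_{w_t}^{k-1}(w_t)$;
- for PP, take $w_t=\omega_t$ and $z_t=w_{t+1}$;
- for OG, take $z_t=\omega_t$ and $w_t=\omega_t+\eta v(\omega_{t-1})$.

Set $d_t=\|z_t-w_t\|$, $\Delta_t=\|z_t-w_{t+1}\|$ and $\Delta_{-1}=\eta\|v(\omega_0)\|$. In all three cases,
$$\Delta_t\le\tfrac14(d_t+\Delta_{t-1}).\tag{13}$$
For PP this is trivial. For OG, it follows from $\Delta_t\le\eta\|z_t-z_{t-1}\|$. For $k$-EG, the map $\varphi_{w_t}$ is a $\frac14$-contraction, so $\Delta_t\le4^{1-k}\eta\|v(w_t)\|$. Moreover, $d_t=\eta\|v(w_t)\|$ if $k=2$, and $d_t\ge\frac23\eta\|v(w_t)\|$ in general.

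*Energy estimate.* Let $X_t$ be the first coordinate of $w_t$. Set $V_t=\|w_t\|^2+\Delta_{t-1}^2$ and $\nu=\eta\sigma/5$. By (4) and (13),
$$V_{t+1}\le V_t-\tfrac34(d_t^2+\Delta_{t-1}^2)-2\eta\langle v(z_t),z_t\rangle.$$
By (7) and Young's inequality, $2\eta\langle v(z_t),z_t\rangle\ge\nu(\|w_t\|^2-X_t^2)-2\nu d_t^2$. Therefore
$$V_{t+1}\le(1-\nu)V_t+\nu X_t^2\le V_t.\tag{14}$$

*The first coordinate comes to dominate.* Assume that $x_0>0$; the other sign is treated in the same way. Recall that $v_x=ax$ with $0\le a\le2s$. Then $X_0\ge x_0$, and the first coordinate of $z_t$ lies in $[X_t/2,X_t]$. This is immediate for PP. It follows by induction on the extrapolation steps for $k$-EG, and by induction on $t$ for OG. Hence
$$X_{t+1}\ge(1-2\eta s)X_t,\qquad X_{t+1}^2\ge(1-\nu/2)X_t^2.$$
Together with (14), this shows that $\Lambda_t=V_t/X_t^2$ satisfies
$$\Lambda_{t+1}-2\le\frac{1-\nu}{1-\nu/2}(\Lambda_t-2),\qquad\text{so}\qquad\Lambda_t\le2+\Lambda_0e^{-\nu t/2}.$$

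*The first coordinate moves slowly.* By (8), $|v_x(z)|\le4\mu\|z\|+\mu\varepsilon$. By (14), $\|z_t\|\le\|w_{t+1}\|+\Delta_t\le\sqrt{2V_t}$. As long as $X_t\ge\varepsilon$, it follows that
$$X_t-X_{t+1}\le7\eta\mu\sqrt{\Lambda_t}\,X_t.$$
Since $X_{t+1}\ge X_t/2$, we get $\log(X_t/X_{t+1})\le14\eta\mu\sqrt{\Lambda_t}$. Summing over time, and using $\nu=\eta\sigma/5$ and $\sqrt{\Lambda_0}\le2\|\omega_0\|/x_0$, we obtain
$$\log\frac{X_0}{X_t}\le C\mu\eta t+C\mu\frac{\|\omega_0\|}{x_0}.$$
By induction, the condition $X_t\ge\varepsilon$ holds throughout the range of times in Theorem 2(ii). Finally $\|\omega_t\|\ge X_t/2$, which proves the lower bound.

### D.4 Large step sizes and the case $\varepsilon=0$

The remaining coordinate has field $v_\xi=L\xi$. For $\eta\in[1/(4L),1/L]$, GD multiplies it by a factor in $[0,3/4]$, so (i) is unaffected. Including it can only increase $\|\omega_t\|$ and $\|\omega_0\|$, so the lower bound in (ii) is unaffected too.

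Now let $\gamma=\eta L>2$ and $\xi_0\ne0$. Each step of $k$-EG multiplies $|\xi|$ by
$$\frac{|1-(-\gamma)^{k+1}|}{1+\gamma}\ge\gamma-1>1.$$
For OG, induction gives $|\xi_{t+1}|\ge(2\gamma-1)|\xi_t|-\gamma|\xi_{t-1}|\ge(\gamma-1)|\xi_t|$. Both methods diverge.

As $\varepsilon\to0$, the fields above are uniformly Lipschitz on a fixed space and vanish at $0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limit is the field of a $\mu$-strongly convex-concave function with $L$-Lipschitz gradient. For fixed $t$, the iterates of each method converge along this subsequence. Our constants do not depend on $\varepsilon$, so (i) and (ii) pass to the limit. This completes the proof of Theorem 2. ∎

## E Quadratic separation of §6

### E.1 The field

Keep $L=8$, and take $\eta=1/32$ and $h=\eta/4$. For a large integer $n$, set
$$\mu=4^{-n},\qquad\alpha=n^{-2},\qquad\beta=\mu^3,\qquad\delta=\mu/512.$$
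The integers $m$ and $W$ of §C are then of order $n$.

The variable is $\omega=(x,y)$, where $x\in\mathbb R$ and $y=(y^4,\dots,y^n)$. The *bank* $y^k$ contains one channel $y^{k,b}\in\mathbb C^{m+1}$ for each threshold $b\in\delta\mathbb N$ with $20\cdot2^{-k}\le b\le2$. The input of this channel is
$$U^{k,b}(x)=\beta\,[(x-b)/\delta]_0^1\;e_0.$$
The full input vector $U$ satisfies $U(0)=0$ and $\|U\|\le\mu$, and it is $\mu$-Lipschitz.

Let $\Pi$ be the projection onto the compact convex set
$$\big\{(x,y):\ 0\le x\le4,\ \|y^k\|\le\rho_k(x)\ \text{for all }k\big\},\qquad\rho_k(x)=\alpha\min\big(x,\;2^{-k}(1-x/4)\big).$$
With $A$ acting on each channel separately, define
$$v(\omega)=\Big(2\mu x+\tfrac18[x]_0^\mu+\tfrac18(x-1)_+,\ \ A\big(y-U(x)\big)\Big)+\tfrac14(\omega-\Pi\omega).$$
The map $I-\Pi$ is monotone and $1$-Lipschitz. Hence $v$ is $\mu$-strongly monotone and $1$-Lipschitz, and $v(0)=0$.

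Write $\Pi\omega=(\bar x,\bar y)$. Then $\bar y^k=(1-\lambda^k)y^k$, with $\lambda^k\in[0,1]$, is the projection of $y^k$ onto the ball of radius $\rho_k(\bar x)$. We take $\lambda^k=0$ when $y^k=0$. The point $\bar x$ minimizes the convex function
$$x'\mapsto(x-x')^2+\sum_k\big(\|y^k\|-\rho_k(x')\big)_+^2$$
on $[0,4]$. Its optimality condition reads
$$\bar x=\Big[x+\sum_k\lambda^k\|y^k\|\,\rho_k'\Big]_0^4,\tag{15}$$
where $\rho_k'$ is a supergradient of $\rho_k$ at $\bar x$. In particular, $|\rho_k'|\le\alpha$.

### E.2 EG is slow

We use the following result of Gorbunov et al. (2022, Lemma 3.2): for a monotone $L$-Lipschitz field and $\eta\le1/(\sqrt2L)$, the norm $\|v(\omega_t)\|$ is non-increasing along EG.

At $\omega_0=(1,0)$ we have $\|v(\omega_0)\|\le3\mu$. Every step of EG therefore has length at most $\frac54\eta\cdot3\mu\le\mu$. Hence $T_{\rm EG}\ge1/(2\mu)$.

### E.3 GD is fast and has overshoot at most 2

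Let $R=\|\omega_0\|>0$, and let $\tau\le\infty$ be the first time at which $\|\omega_t\|\notin(R/2,2R]$. We prove that $\tau\le Cn^52^n$ and $\|\omega_\tau\|\le2R$. These two facts imply $T_{\rm GD}\le Cn^52^n$. Restarting the argument at $\omega_\tau$ gives $K\le2$.

**Step 1: the first $W$ iterations.** The update of $y$ can be written in two ways:
$$y^k_{t+1}=(M-h\lambda_t^kI)y_t^k+(I-M)U^k(x_t)=(M-hI)y_t^k+h\bar y_t^k+(I-M)U^k(x_t).\tag{16}$$
We have $\|M-hI\|\le|1-2h-\mathrm ih|+h\le1-h/2$. For $t<\tau$, we also have $\|\bar y_t\|\le\alpha\sqrt n\,\bar x_t\le2\alpha\sqrt n\,R$ and $\|U(x_t)\|\le2\mu R$. Hence
$$\|y_t\|\le(1-h/2)^tR+C\alpha\sqrt n\,R\qquad(t\le\tau).\tag{17}$$

By (15), $|\bar x_t-[x_t]_0^4|\le2\alpha\sqrt n\,R$ for $t<\tau$. Therefore
$$|x_{t+1}-F(x_t)|\le\alpha\sqrt n\,R,\tag{18}$$
where
$$F(x)=x-\eta\Big(2\mu x+\tfrac18[x]_0^\mu+\tfrac18(x-1)_+\Big)-h\big(x-[x]_0^4\big).$$
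Note that $F(x)/x\in[\frac12,1]$ for $x\ne0$. Since $W\alpha\sqrt n=o(1)$, both $|x_t|$ and $\|y_t\|$ are at most $(1+o(1))R$ for $t\le\min(W,\tau)$. This settles the case $\tau\le W$.

**Step 2: afterwards, $|x_t|$ decreases.** Let $W\le t<\tau$. By (17), $\|y_t\|=o(R)$, so $|x_t|\ge R/3$. By (18), $x_{t+1}$ has the same sign as $x_t$.

If $x_t<0$ or $x_t\ge3/2$, then $|F(x_t)|\le(1-c)|x_t|$, and so $|x_{t+1}|\le|x_t|-cR$.

Otherwise $R/3\le x_t<3/2$, and we call the step *slow*. In this case $R<9/2$ and $\bar x_t\in[R/4,2]$. There are two kinds of banks.

- If $2^{-k}\ge R/4$, all thresholds of the bank exceed $2R$, so it has received no input. By (16) and Lemma 2(a), $\|y_t^k\|\le4^me^{-\sigma W}R<\alpha R/8\le\rho_k(\bar x_t)$. Thus $\lambda_t^k=0$.
- If $2^{-k}<R/4$, then $\rho_k'=-\alpha2^{-k}/4$. Whenever $\lambda_t^k>0$, we also have $\|y_t^k\|\ge\rho_k(\bar x_t)\ge\alpha2^{-k}/2$.

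By (15), every slow step therefore satisfies
$$x_t-x_{t+1}\ge\frac\eta8\min(x_t,\mu)+\frac{h\alpha^2}8\sum_k4^{-k}\lambda_t^k.\tag{19}$$

So $|x_t|$ decreases on $[W,\tau]$, and $\|\omega_t\|\le(1+o(1))R$ there. At most $C$ steps after time $W$ are not slow, and the slow steps are consecutive. It remains to count them.

If $R\le2^{8-n}$, the first term of (19) is at least $c\,2^{-n}R$. There are then at most $C2^n$ slow steps.

**Step 3: some bank keeps pressing on the boundary.** Suppose that $2^{8-n}<R<9/2$. Fix the bank $k$ with $R/256\le2^{-k}<R/128$, and write $\lambda_i=\lambda_i^k$. We claim that, if the steps $t-W,\dots,t+W$ are all slow, then
$$\sum_{|i-t|\le W}\lambda_i\ge\tfrac14.\tag{20}$$

Suppose not. By (19), $x_{t-1}-x_t\ge2\delta$. The bank therefore has a threshold $b$ with $x_t\le b\le x_{t-1}-\delta$. Within the window, the input $U_i=U^{k,b}(x_i)$ equals $\beta e_0$ for $i<t$ and $0$ for $i\ge t$. By (16), the vector $\tilde y_i=y_i^{k,b}-U_i$ satisfies
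$$\tilde y_{i+1}=(M-h\lambda_iI)\tilde y_i-h\lambda_iU_i+(U_i-U_{i+1}).$$

A product of $j$ consecutive factors $M-h\lambda_iI$ from the window equals $HM^j$, where $H=\prod_i(I-h\lambda_iM^{-1})$. Since $\|M^{-1}\|\le2$ and $\sum_i\lambda_i<\frac14$, we have $\|H-I\|\le\frac14$.

Let $G=\max_j\|M^je_0\|$. By Lemma 2, $G\ge\mu^{-11}$, and the maximum is attained at some $j^*\le W$. Unrolling the recursion from $t-W$ to $t+j^*$ gives
$$\|y^{k,b}_{t+j^*}\|\ge\tfrac34\beta G-\tfrac54\cdot\tfrac h4\,\beta G-\tfrac54\,4^me^{-\sigma W}\|\tilde y_{t-W}\|\ge\tfrac12\mu^{-8}-1.$$
This contradicts $\|\omega_{t+j^*}\|\le2R<9$, and proves (20).

By (19) and (20), every $2W+1$ consecutive slow steps decrease $x$ by at least $c\,\alpha^2R^2$. The number of slow steps is therefore at most $CW/(\alpha^2R)\le Cn^52^n$. Since $\kappa=8\cdot4^n$, Theorem 3 follows. ∎
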